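# Test-Time Training Provably Hits a Sharp $d^{2/3}$ Context Barrier in Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) lets a transformer trade in-context examples for weight updates. For linear attention and regression in dimension $d$, Gozeten et al. (2025) proved that one gradient step lowers the required context length $n$ from order $d$ to $o(d)$, and they left softmax attention open. We determine how far this reduction can go under their protocol, which trains the query–key matrix on one fixed context and freezes the value matrix. We show that *(i)* for optimally pretrained softmax attention with ample test-time data, the best limiting risk is $(1-(n/n_\star)^{3/2})_+^2$, where $n_\star=(3e^2d^2/4)^{1/3}\approx1.77\,d^{2/3}$; *(ii)* one gradient step attains this risk, and no number of steps improves on it; and *(iii)* the corresponding barrier for linear attention is at $\sqrt d$. Both barriers persist under gradient flow on separate query and key matrices. However, a key step followed by one large query step lowers the softmax requirement to $d^{1/2+\varepsilon}$. For linear attention, three alternating steps reach the best possible risk even at constant context length.

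## 1 Introduction

A model that learns in context must process its demonstrations whenever it makes a prediction. Test-time training moves some of their information into the weights: the model is fine-tuned on labeled examples of the target task and then run with a shorter prompt. Since attention is expensive on long prompts, the length of the remaining prompt is a natural measure of what TTT achieves.

Gozeten et al. (2025) analyzed this procedure for one layer of linear attention. They showed that a single gradient step permits contexts of length $o(d)$. They also observed empirically that further steps add little, and they proposed softmax attention as a next case. Their theorems describe one particular update, so they leave open whether longer training could shorten the context further. We therefore ask:

> *How short can test-time training make the context, if the number of steps and the amount of test-time data are unlimited?*

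**Contributions.** Our main result answers this question for softmax attention, including the leading constant (Section 5). We compute the best limiting risk over a class of rules that contains gradient descent with any schedule, momentum, weight decay and training loss. This risk vanishes exactly when $n$ asymptotically reaches $(3e^2d^2/4)^{1/3}$. We also compute the risk of the best single step, and the two risks agree when test-time data are ample.

Three constraints produce the threshold. Pretraining sets the value scale to $v\approx n/(e\sqrt d)$. Gradient updates only create key directions spanned by the training context, and these have correlation at most about $\sqrt{n/d}$ with the task. Finally, the query–key matrix cannot have norm above $2/\sqrt3$, because attention then collapses on rare queries and the risk diverges. The product of these three quantities bounds the slope of the prediction, and it equals one at the threshold.

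Section 4 treats linear attention. Section 6 extends both lower bounds to separate query and key matrices, and then constructs short training schedules that escape them. The required context lengths are as follows.

| Attention | No TTT | Any number of steps on the query–key product | Alternating key and query steps |
|---|---|---|---|
| Linear | $\Omega(d)$ | order $\sqrt d$ | independent of $d$ |
| Softmax | $\Omega(d)$ | $(3e^2/4)^{1/3}d^{2/3}$ | $d^{1/2+\varepsilon}$ |

No choice of query–key matrix improves the exponents in the last column.

## 2 Related Work

Our results draw on work in three areas.

**In-context learning.** Chen et al. (2024) found the optimal single softmax head for in-context regression when $n\asymp d$. Proposition 5.1 shows that their solution remains asymptotically optimal when $n=o(d)$. Zhang et al. (2025) showed that merged and separate query–key matrices have different pretraining dynamics in linear attention. Section 6 gives a polynomial separation between the two parameterizations at test time. It uses the conservation of balance under gradient flow (Arora et al., 2018; Du et al., 2018).

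**Test-time training.** TTT was developed for distribution shift (Sun et al., 2020) and later combined with in-context learning (Akyürek et al., 2024). The closest work is Gozeten et al. (2025), whose protocol we adopt. Kuwataka and Suzuki (2025) prove upper bounds for single-index tasks, with a final predictor that omits the context. Wakayama (2026) studies step counts and update subspaces in a linearized model, and identifies an error floor caused by subspace mismatch. Our softmax threshold comes from the nonlinearity that such a model removes. Span arguments against gradient methods are classical (see Warmuth and Vishwanathan, 2005), and Proposition 3.2 is one of them. We know of no earlier sharp context-length threshold for TTT of softmax attention.

**Softmax attention on finite contexts.** Bohbot et al. (2025) and Boursier and Boyer (2025) bound the distance between attention and its infinite-context limit. Yang (2026) obtains sharp exponents for Gaussian tokens and shows that rare meetings of a large query with an outlying key can dominate the expected error. This is related to freezing in the random energy model (Derrida, 1981). Lemma 5.3 is a form of the same phenomenon, and we claim no novelty for its exponent. We prove it because we need it uniformly in the dimension, the weights and the task.

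## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We set $z_+=\max(z,0)$ and $\ell=\log n$. Limits are taken as $d\to\infty$. The symbols $o_P$ and $O_P$ denote orders in probability, measured in spectral norm for matrices.

**Data model.** The task $\beta$ is uniform on the unit sphere of $\mathbb R^d$. Inputs are independent $\mathcal N(0,I)$ vectors, and the label of $x$ is $x^\top\beta$. The zero predictor has risk one.

**Architecture.** A context consists of $n$ examples $(x_i,y_i)$. The two models predict the label of a query $x$ by

$$
f^{\rm lin}_W(x)=\sum_{i=1}^n(x^\top Wx_i)\,y_i,
\qquad
f^{\rm soft}_{W}(x)=v\sum_{i=1}^np_iy_i,
\quad
p_i=\frac{e^{x^\top Wx_i}}{\sum_je^{x^\top Wx_j}}.
$$

Here $W\in\mathbb R^{d\times d}$ is the product of the query and key matrices, and $v$ is the value scale. Linear attention absorbs this scale into $W$. For either model, let

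$$
\mathcal L(W)=\mathbb E\big[(x^\top\beta-f_W(x))^2\mid\beta\big],
$$

where the context and the query are fresh. Pretraining minimizes $\mathcal L_{\rm PT}=\mathbb E_\beta\mathcal L$ over $W$ and, for softmax attention, over $v$.

**Test-time training.** The learner receives one context $(X_{\rm c},y_{\rm c})$ of $n$ examples and $k$ labeled queries $(X_{\rm t},y_{\rm t})$, with inputs stored as rows. The training loss $\widehat{\mathcal L}(W)$ is the total squared error on these queries when the model is given this context. Training starts from a deterministic matrix $W_0$, keeps $v$ fixed, and returns $W_{\rm TT}$. Its risk is $\mathcal L_{\rm TT}=\mathbb E\,\mathcal L(W_{\rm TT})$, averaged over the task and the training data.

**Span rules.** Both models depend on $W$ only through $WX_{\rm c}^\top$ during training. The gradient of any loss on the training predictions therefore has the form $AX_{\rm c}$.

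**Definition 3.1.** A *span rule* returns $W_{\rm TT}=cW_0+AX_{\rm c}$, where $c\in\mathbb R$ and $A\in\mathbb R^{d\times n}$ are arbitrary measurable functions of the training data and of independent randomness.

This class includes any number of gradient steps, with arbitrary step sizes, minibatches, momentum, weight decay and stopping rules. Let $P$ be the projection onto the row space of $X_{\rm c}$, and let $P^\perp=I-P$. A span rule can do almost nothing with the part $P^\perp\beta$ of the task, as we prove in Appendix A.

**Proposition 3.2.** *Let $n<d$. The vector $P\beta$ is a function of the training data, and $\|P\beta\|^2\sim{\rm Beta}(\frac n2,\frac{d-n}2)$. There is a random variable $\xi$ with $\mathbb E\xi^2\le1$ such that every span rule satisfies*

$$
\|W_{\rm TT}P^\perp\beta\|\le\frac{\xi}{\sqrt d}\,\|W_{\rm TT}P^\perp\|_F .
$$

## 4 Analysis for Linear Attention

For linear attention, Proposition 3.2 already determines the required context length. The proof is in Appendix B.

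**Theorem 4.1.** *For linear attention with $n<d$, any $k$ and any $W_0$, every span rule satisfies*

$$
\mathcal L_{\rm TT}\ge\frac{d}{d+n^2+n}.
$$

By Theorem 4.5 of Gozeten et al. (2025), one step from $W_0=0$ achieves risk

$$
1-\frac{k}{k+d+1}\cdot\frac{n^2}{n^2+4n+3+d}.
$$

When $k/d\to\infty$, this differs from our lower bound by $o(1)$. Thus span rules can achieve vanishing risk exactly when $n/\sqrt d\to\infty$.

## 5 Analysis for Softmax Attention

We first identify the pretrained model, then determine how large $W$ may become, and finally compute the best risk after TTT. The proofs are in Appendix C. Since $(W,v)$ and $(-W,-v)$ have the same risk, we take $v\ge0$.

**Proposition 5.1.** *Let $n\to\infty$ and $n/d\to0$. Then*

$$
\inf_{W,v}\mathcal L_{\rm PT}=1-(1+o(1))\frac{n}{ed}.
$$

*The pair $W=I/\sqrt d$, $v=n/(e\sqrt d)$ attains this expansion. Every sequence that attains it satisfies $\|W-I/\sqrt d\|_F\to0$ and $v=(1+o(1))\,n/(e\sqrt d)$.*

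We call any such sequence *optimally pretrained*. The analysis also covers other value scales.

**Assumption 5.2.** We have $n\to\infty$, $n/d\to0$ and $k/d\to\gamma\in(0,\infty]$. Moreover,

$$
v^2=n^{s+o(1)}\ \text{ with } s\in(0,1),\qquad v^2n/d\to\kappa\in[0,\infty].
$$

Set $\sigma_s=(s(s+1))^{-1/2}$. The next lemma shows that $\sigma_s$ is the critical norm of $W$.

**Lemma 5.3.** *Under Assumption 5.2, the following statements hold uniformly in $\beta$ and in the indicated matrices.*

*(a) Fix $\sigma<\sigma_s$. If $\|W\|\le\sigma$ and $\|W\|_F^2\le\sqrt\ell$, then $\mathbb E[(f_W(x)-v\,x^\top W\beta)^2\mid\beta]\to0$.*

*(b) Fix $\sigma>\sigma_s$. If $\|W\|\ge\sigma$ or $\|W\|_F\ge\ell$, then $\mathcal L(W)\to\infty$.*

Together with Proposition 3.2, this limits the slope $v\|W_{\rm TT}\beta\|$ to $a_\star=\sigma_s\sqrt\kappa$. For $\chi\in[0,1]$ and $a\in[0,\infty]$, define

$$
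F(\chi,a)=\min_{0\le z\le a}(1-2\chi z+z^2)=1-\chi^2+(\chi-a)_+^2 .
$$

This is the least risk of a linear predictor whose direction has correlation $\chi$ with the task and whose slope is at most $a$.

**Theorem 5.4.** *Suppose Assumption 5.2 holds, $\|W_0\|\to0$ and $\|W_0\|_F=O(1)$.*

*(i) The infimum of $\mathcal L_{\rm TT}$ over all span rules converges to*

$$
F\big(\sqrt{\min(\gamma,1)},\,a_\star\big).
$$

*The lower bound holds without any condition on $W_0$.*

*(ii) The infimum of $\mathcal L_{\rm TT}$ over single steps $W_0-\eta\nabla\widehat{\mathcal L}(W_0)$, with data-dependent $\eta\ge0$, converges to*

$$
F\big((1+1/\gamma)^{-1/2},\,a_\star\big).
$$

The hypotheses allow both the pretrained matrix and $W_0=0$. Substituting the pretrained value scale gives our main result.

**Corollary 5.5.** *Let the model be optimally pretrained, with $n=d^{\nu+o(1)}$ for some $\nu\in(\frac12,1)$. Suppose $n/d^{2/3}\to\tau\in[0,\infty]$ and $k/d\to\gamma\in(0,\infty]$. Then Theorem 5.4 holds with*

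$$
a_\star=(\tau/\tau_\star)^{3/2},\qquad \tau_\star=(3e^2/4)^{1/3}\approx1.77.
$$

*In particular, if $\gamma=\infty$, the best span rule and the best single step both have limiting risk*

$$
\big(1-(\tau/\tau_\star)^{3/2}\big)_+^2 .
$$

For $n=d^\nu$ with $\frac12<\nu<\frac23$ and ample data, the two architectures behave in opposite ways. One step drives the risk of linear attention to zero, while no span rule makes pretrained softmax attention asymptotically better than the zero predictor.

**Remark 5.6.** Rare queries determine the constant $\tau_\star$, but the exponent $2/3$ does not depend on them. For all $n,d,k$, every span rule satisfies

$$
\sqrt{\mathcal L_{\rm TT}}\ge1-v\sqrt{2(n+1)\ell/d}.
$$

This bound uses only the bias of the prediction. For the pretrained $v$, it rules out any improvement when $n^3\log n=o(d^2)$.

**Remark 5.7.** Suppose training uses several contexts, which together contain $n'<d$ of the examples, chosen without regard to labels. Let $P$ project onto the span of these inputs. The proof of the lower bound in (i) then applies unchanged with $\kappa=\lim v^2n'/d$. A bounded number of contexts therefore leaves the exponent at $2/3$.

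## 6 Analysis for Separate Query and Key Matrices

We now write $W=QK^\top$ and train the two factors. We start from the balanced pretrained factors $Q_0=K_0=\sqrt w\,I$. For softmax attention, $w=d^{-1/2}$ and $v=n/(e\sqrt d)$. For linear attention, $w=1/(n+d+1)$ (Gozeten et al., 2025, Proposition 4.1). The proofs are in Appendix D.

Call a rule *$\Delta$-balanced* if it returns factors, computed from the training data, that satisfy

$$
P^\perp K=cP^\perp K_0\ \text{ for some }|c|\le1,
\qquad
\|Q^\top Q-K^\top K\|\le\Delta .
$$

Gradient steps of any size preserve the first condition. The second limits the imbalance between the factors.

**Theorem 6.1.** *Gradient flow on $(Q,K)$, with or without weight decay and stopped at any time, is $0$-balanced. Moreover:*

*(i) For softmax attention in the setting of Corollary 5.5, every $o(d^{1/6})$-balanced rule obeys the lower bound of Theorem 5.4(i).*

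*(ii) For linear attention with $n=o(\sqrt d)$, every $O(1)$-balanced rule has $\mathcal L_{\rm TT}\ge1-o(1)$.*

The balance condition cannot be dropped. A first step on $K$ stores the task direction in $K$. A large step on $Q$ is then preconditioned by $KK^\top$, which brings that direction into the rows of $W$.

**Theorem 6.2.** *Let $k/d\to\infty$. There are explicit positive step sizes, computable from the training data, with the following properties.*

*(i) For softmax attention, let $n=d^{\nu+o(1)}$ with $\nu\in(\frac12,1)$. A gradient step on $K$ followed by one on $Q$, each using its own half of the queries, gives $\mathcal L(W_{\rm TT})=o_P(1)$.*

*(ii) For linear attention, let $1\le n=o(d)$. Gradient steps on $K$, $Q$ and $K$, in this order, give*

$$
\mathcal L(W_{\rm TT})=\frac2{n+2}+o_P(1).
$$

Both constructions approach the limits of the architecture. For linear attention, $2/(n+2)$ is the minimum of $\mathcal L$ over all matrices (Gozeten et al., 2025, Lemma C.1). For softmax attention, $|f_W|\le v\max_i|y_i|$, so every $W$ has risk at least $1-o(1)$ when $n^2\log n=o(d)$. At $n\asymp d^{2/3}$, the construction in (i) has imbalance of order $d^{1/6}$, so the exponent in Theorem 6.1(i) is also sharp.

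## 7 Discussion

In the fixed-context protocol with ample data, one gradient step already achieves the shortest context available to any span rule. This length is of order $\sqrt d$ for linear attention and is $(3e^2d^2/4)^{1/3}$ for pretrained softmax attention. Going further requires a different kind of update. Alternating key and query steps is one option. Rescaling the values is another: by Theorem 5.4, any $n=d^\nu$ with $\nu\in(\frac12,1)$ suffices once $v^2=n^s$ with $1/\nu-1<s<1$.

Our results concern one head, isotropic Gaussian inputs and noiseless labels. The lower bounds do not cover coordinatewise optimizers such as Adam, or updates to the value matrix. They also weaken when many different contexts are used in training. For finite $\gamma$, we attain Theorem 5.4(i) with an explicit span rule, and we do not show that gradient descent reaches this optimum.

## A Proofs for Section 3

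**Proof of Proposition 3.2.** We have $P\beta=X_{\rm c}^\dagger y_{\rm c}$. The projection $P$ has rank $n$ and is independent of $\beta$, which gives the Beta law. Define

$$
\xi=\sqrt d\,\|W_0P^\perp\beta\|/\|W_0P^\perp\|_F,
$$

with $0/0=0$. Since $\mathbb E\beta\beta^\top=I/d$, we have $\mathbb E[\xi^2\mid X_{\rm c}]\le1$. The inequality follows from $W_{\rm TT}P^\perp=cW_0P^\perp$. ∎

## B Proofs for Section 4

Lemma B.2 of Gozeten et al. (2025), specialized to our data model, states that linear attention has risk

$$
\mathcal L(W)=\|\beta-nW\beta\|^2+n\|W\beta\|^2+n\|W\|_F^2. \tag{1}
$$

**Proof of Theorem 4.1.** Write $W=W_{\rm TT}$ and $\rho=\|P\beta\|^2+\xi^2/d$. Proposition 3.2 and Cauchy–Schwarz give

$$
\|W\beta\|\le\|WP\|_F\|P\beta\|+\|WP^\perp\|_F\,\xi/\sqrt d\le\sqrt\rho\,\|W\|_F .
$$

With $a=n\|W\beta\|$, equation (1) yields

$$
\mathcal L(W)\ge(1-a)^2+\frac{a^2}{n\rho}\ge\frac1{1+n\rho}.
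$$

Since $\mathbb E\rho\le(n+1)/d$, Jensen's inequality completes the proof. ∎

## C Proofs for Section 5

### C.1 Preliminaries

We use the following standard facts.

- The singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ all lie within $O_P(\sqrt a)$ of $\sqrt b$.
- For independent centered $Z_i$ and $1\le m\le2$, we have $\mathbb E|\sum Z_i|^m\le2\sum\mathbb E|Z_i|^m$ (von Bahr and Esseen, 1965).
- For i.i.d. centered $Z_i$ and $m\ge2$, we have $\|\frac1n\sum Z_i\|_{L^m}\le C_mn^{-1/2}\|Z_1\|_{L^m}$ (the Marcinkiewicz–Zygmund inequality).

For $x\sim\mathcal N(0,I)$, the Paley–Zygmund inequality gives

$$
\mathbb P\big(\|W^\top x\|^2\ge\tfrac12\|W\|_F^2\big)\ge\tfrac1{12}. \tag{2}
$$

If $\lambda\ge0$ and $\lambda\|W\|^2<1$, then

$$
\mathbb E\,e^{\lambda\|W^\top x\|^2/2}=\det(I-\lambda WW^\top)^{-1/2}\le\exp\frac{\lambda\|W\|_F^2}{2(1-\lambda\|W\|^2)}. \tag{3}
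$$

Let $u=X_{\rm c}^\top y_{\rm c}$ and $\hat u=u/\|u\|$. If $n=o(d)$, the singular value bound gives

$$
\|u\|=(1+o_P(1))\sqrt d\,\|y_{\rm c}\|,\qquad
\hat u^\top\beta=(1+o_P(1))\frac{\|y_{\rm c}\|}{\sqrt d}=o_P(1). \tag{4}
$$

For independent standard normals $g_1,\dots,g_n$ and $r\ge0$, let $p_i\propto e^{rg_i}$ be the softmax weights. Define

$$
\Gamma_r=\sum_ip_ig_i,\qquad Y(r)=\mathbb E\sum_ip_i^2 .
$$

**Lemma C.1.** *(a) Both $\Gamma_r$ and $\sum_ip_i^2$ are nondecreasing in $r$.*

*(b) $\mathbb E\Gamma_r=r(1-Y(r))\le\sqrt{2\ell}$.*

*(c) $nY(r)\le e^{2r^2}$ and $\mathbb E\Gamma_r^2\le2e^{r^2}$. As $n\to\infty$, $nY(r)\to e^{r^2}$ locally uniformly.*

*Proof.* (a) The derivative of $\Gamma_r$ is the variance of $g$ under $p$. The derivative of $\log\sum p_i^2$ is $2(\Gamma_{2r}-\Gamma_r)$.

(b) Gaussian integration by parts gives $\mathbb E[p_ig_i]=r\,\mathbb E[p_i(1-p_i)]$. Also $\mathbb E\Gamma_r\le\mathbb E\max_ig_i\le\sqrt{2\ell}$.

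(c) The AM–GM inequality gives $np_1\le\exp(r(g_1-\frac1n\sum_jg_j))$, so $\mathbb E(np_1)^m\le e^{m^2r^2/2}$. The two bounds follow from $nY(r)=\mathbb E(np_1)^2$ and $\mathbb E\Gamma_r^2\le\mathbb E[np_1g_1^2]$. Since $np_1\to e^{rg_1-r^2/2}$ in probability, the moment bounds give $nY(r)\to e^{r^2}$. Monotonicity makes the convergence locally uniform. ∎

Now fix $W$, $\beta$ and a query $x$, and put

$$
q=W^\top x,\quad r=\|q\|,\quad\hat q=q/r,\quad\varrho=\hat q^\top\beta,\quad\mu=q^\top\beta,\quad\bar y=\sum_ip_iy_i .
$$

If $r=0$, take $\hat q$ to be any fixed unit vector. The logits are $rg_i$ with $g_i=\hat q^\top x_i$. The labels are $y_i=\varrho g_i+\sqrt{1-\varrho^2}\,z_i$, with standard normals $z_i$ independent of $g$. Averaging over the context gives

$$
\mathbb E\bar y=\varrho\,\mathbb E\Gamma_r=(1-Y(r))\mu,
\qquad
{\rm Var}\,\bar y=\varrho^2\,{\rm Var}\,\Gamma_r+(1-\varrho^2)Y(r). \tag{5}
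$$

We also define

$$
\omega_i=e^{q^\top x_i-r^2/2},\qquad D=\frac1n\sum_i\omega_i,\qquad N=\frac1n\sum_i\omega_i(y_i-\mu).
$$

Then $np_i=\omega_i/D$ and $\bar y-\mu=N/D$. Both $N$ and $D-1$ are averages of i.i.d. centered variables.

### C.2 Proof of Proposition 5.1

Averaging over $\beta$ gives $\mathcal L_{\rm PT}=\frac1d\mathbb E\|x-v\sum_ip_ix_i\|^2$. Given $x$, the vector $\sum_ip_ix_i$ has mean $(\mathbb E\Gamma_r)\hat q$ and mean squared norm $\mathbb E\Gamma_r^2+(d-1)Y(r)$. Write $v=tn/\sqrt d$ and $\zeta=x^\top\hat q/\sqrt d$, and define

$$
\bar\Gamma(r)=\mathbb E\Gamma_r,\qquad
S(r)=\frac nd\big(\mathbb E\Gamma_r^2+(d-1)Y(r)\big),\qquad
h_n=\bar\Gamma^2/S .
$$

Then

$$
\begin{aligned}
\frac dn(1-\mathcal L_{\rm PT})
&=\mathbb E_x\big[2t\zeta\bar\Gamma(r)-t^2S(r)\big]\\
&=\mathbb E_x\big[\zeta^2h_n(r)\big]-\mathbb E_x\Big[S(r)\big(t-\zeta\bar\Gamma(r)/S(r)\big)^2\Big].
\end{aligned}\tag{6}
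$$

By Lemma C.1, $\bar\Gamma(r)\to r$ and $S(r)\to e^{r^2}$ locally uniformly. To control large $r$, fix $R>0$. Cauchy–Schwarz gives

$$
\bar\Gamma(r)\le R+\mathbb E\sum_ip_i(g_i-R)_+\le R+\sqrt{nY(r)\,\mathbb E(g_1-R)_+^2}.
$$

Since $Y$ is nondecreasing and $S\ge(1-1/d)nY$, we obtain

$$
\limsup_n\sup_{r\ge R}\sqrt{h_n(r)}\le Re^{-R^2/2}+\sqrt{\mathbb E(g_1-R)_+^2}.
$$

The right side vanishes as $R\to\infty$. Thus $h_n(r)\to r^2e^{-r^2}$ uniformly on $[0,\infty)$. The limit has maximum $1/e$, attained only at $r=1$. Since $\zeta^2\le\|x\|^2/d$, expression (6) is at most $1/e+o(1)$.

For $W=I/\sqrt d$ and $t=1/e$, we have $r=\zeta\to1$ in probability. The bounds $\bar\Gamma(r)\le r$ and $S(r)\le3e^{2r^2}$, together with (3), give uniform integrability. Hence (6) tends to $1/e$.

Conversely, suppose (6) tends to $1/e$. In its second line, the first term forces $r\to1$ and $\zeta^2\to1$ in probability. The second term then forces $t-\zeta/e\to0$. Since $t\ge0$, we conclude that $t\to1/e$ and $\zeta\to1$. Therefore

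$$
\|(W-I/\sqrt d)^\top x\|^2=r^2-2r\zeta+\|x\|^2/d\to0
$$

in probability, and (2) gives $\|W-I/\sqrt d\|_F\to0$. ∎

### C.3 Proof of Lemma 5.3

**(a)** Choose $t\in(s,1)$ and $\lambda$ with $t(t+1)<\lambda<\sigma^{-2}$. Condition on $x$ and put $H=e^{t(t+1)r^2/2}$. A Gaussian change of measure gives

$$
\mathbb E\omega_i^{1+t}=H,\qquad
\mathbb E|\omega_i(y_i-\mu)|^{1+t}=H\,\mathbb E|g_1+t\mu|^{1+t}\le H(1+r^2).
$$

By the von Bahr–Esseen inequality,

$$
\mathbb E|N|^{1+t}+\mathbb E|D-1|^{1+t}\le6n^{-t}H(1+r^2).
$$

Considering the cases $D<\frac12$ and $D\ge\frac12$ separately shows that

$$
\min\{1,(N/D)^2\}\le|2N|^{1+t}+|2(D-1)|^{1+t}.
$$

We also have $|N/D|\le r+\max_i|y_i|$. On the event $\max_i|y_i|\le\ell$, this implies $(N/D)^2\le(r+\ell)^2\min\{1,(N/D)^2\}$. By the Gaussian tail bound, the complementary event contributes at most $C(1+r^2)/n$ to $\mathbb E(N/D)^2$. Hence

$$
\mathbb E[(\bar y-\mu)^2\mid x]\le C\ell^2n^{-t}(1+r^2)^2H\le C'\ell^2n^{-t}e^{\lambda r^2/2}.
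$$

By (3), $\mathbb E_xe^{\lambda r^2/2}=n^{o(1)}$. Multiplying by $v^2$ gives the bound $n^{s-t+o(1)}$, which tends to zero.

**(b)** Fix $\theta>0$ and set

$$
r_0=\theta\sqrt\ell,\qquad h=\ell/r_0+r_0/2+2\ge\sqrt{2\ell}+2 .
$$

Let $E_i$ be the event that $g_i\ge h$ and $\sum_{j\ne i}e^{r_0g_j}\le2ne^{r_0^2/2}$. Independence and Markov's inequality give $\mathbb P(E_i)\ge\frac12\mathbb P(g_1\ge h)$.

On $E_i$, the weights at $r=r_0$ satisfy $1-p_i\le2e^{-2r_0}$. For large $n$ we thus have $p_i>\frac12$, so the events $E_i$ are disjoint and $\sum_jp_j^2\ge\frac14$ on each of them. The entropy of $p$ equals $\log\sum_je^{r_0g_j}-r_0\Gamma_{r_0}$ and is at most $\log2+(1-p_i)\ell$. Consequently, on $E_i$ and for large $n$,

$$
\Gamma_{r_0}\ge h-\frac{\log2+2\ell e^{-2r_0}}{r_0}\ge\sqrt{2\ell}+1 .
$$

By Lemma C.1(a,b), for every $r\ge r_0$ we have $\sum_jp_j^2\ge\frac14$ and $\Gamma_r\ge\mathbb E\Gamma_r+1$ on $\bigcup_iE_i$. Both $Y(r)$ and ${\rm Var}\,\Gamma_r$ are therefore at least $\frac n8\mathbb P(g_1\ge h)$. The risk dominates the conditional variance of the prediction, so (5) gives

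$$
\mathcal L(W)\ge n^{\,s+\frac12-\frac1{2\theta^2}-\frac{\theta^2}8-o(1)}\;\mathbb P\big(\|W^\top x\|\ge\theta\sqrt\ell\big). \tag{7}
$$

If $\|W\|_F\ge\ell$, take $\theta^2=2$. Then (2) and (7) give $\mathcal L(W)\ge n^{s-o(1)}$.

If $\|W\|\ge\sigma$, the probability in (7) is at least $n^{-\theta^2/(2\sigma^2)-o(1)}$. Take $\theta^2=2/(2s+1)$ and use $1+4\sigma_s^{-2}=(2s+1)^2$. The total exponent becomes $\frac{\theta^2}2(\sigma_s^{-2}-\sigma^{-2})-o(1)$, whose limit is positive. ∎

### C.4 The first gradient

Here the model is evaluated on the training context. For a query $x$, let $\epsilon(x)=x^\top\beta-v\bar y$ be the residual, and define $\phi(x)\in\mathbb R^n$ by $\phi_i=np_i(y_i-\bar y)$. Then $\nabla_Wf_W(x)=\frac vn\,x\,\phi(x)^\top X_{\rm c}$. Hence $-\nabla\widehat{\mathcal L}$ is a positive multiple of

$$
G=\frac{MX_{\rm c}}{\sqrt{nd}},\qquad M=\frac1k\sum_x\epsilon(x)\,x\,\phi(x)^\top, \tag{8}
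$$

where the sum runs over the training queries.

Let $\hat b=X_{\rm t}^\top y_{\rm t}/k$. Its component along $\beta$ is $\|y_{\rm t}\|^2/k$. Given $\beta$ and $y_{\rm t}$, its orthogonal component is centered Gaussian with variance $\|y_{\rm t}\|^2/k^2$ per coordinate. Thus $\hat b^\top\beta\to1$ and $\|\hat b\|^2\to1+1/\gamma$ in probability.

**Lemma C.2.** *Under the hypotheses of Theorem 5.4, the matrix $G$ at $W_0$ satisfies*

$$
G=\hat b\hat u^\top+o_P(1),\qquad\|G\|_F=O_P(1),\qquad\sqrt{d/n}\,G\beta=\hat b+o_P(1).
$$

*Proof.* Fix any $m\ge2$. By (3), $\mathbb E e^{Cr^2}=O(1)$ for every fixed $C$. AM–GM gives $1/D\le\exp(r^2/2-\frac1n\sum_iq^\top x_i)$. Hence $\omega_i$ and $1/D$ are bounded in $L^m$. The Marcinkiewicz–Zygmund inequality, applied given $(x,\beta)$, shows that $N$ and $D-1$ are $O(n^{-1/2})$ in $L^m$. Since $\beta$ is uniform and independent of $q$, we also have $\|\mu\|_{L^m}=O(d^{-1/2})$.

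These bounds hold for every $m$. As $v^2=o(n)$, Hölder's inequality shows that $\bar y$, $v\bar y$ and $1/D-1$ all tend to zero in every $L^m$. It follows that

$$
\epsilon(x)\phi_i(x)-(x^\top\beta)\,\omega_iy_i\to0\quad\text{in }L^2,
$$

uniformly in $i$ by symmetry. Define $\psi(x)\in\mathbb R^n$ by $\psi_i=(x^\top\beta)\,y_i(\omega_i-1)/\sqrt n$. Let $\Psi$ have one row $\psi(x)^\top$ for each training query. We have shown that

$$
M=\hat b\,y_{\rm c}^\top+\frac{\sqrt n}{k}X_{\rm t}^\top(\Psi+E),\qquad\|E\|_F=o_P(\sqrt k). \tag{9}
$$

All moments of $\|\psi(x)\|$ are bounded, so $\|\Psi\|_F=O_P(\sqrt k)$.

To bound $\|\Psi\|$, take independent queries $x,x'$ and mark the quantities belonging to $x'$ with primes. Then

$$
\psi(x)^\top\psi(x')=(x^\top\beta)(x'^\top\beta)\cdot\frac1n\sum_iy_i^2(\omega_i-1)(\omega_i'-1).
$$

Given $(x,x',\beta)$, the summands are i.i.d. with mean

$$
e^{q^\top q'}\big(1+(\mu+\mu')^2\big)-1-\mu^2-\mu'^2 .
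$$

This mean tends to zero in probability, because $\mu,\mu'\to0$ and $\mathbb E(q^\top q')^2\le\|W_0\|^2\|W_0\|_F^2\to0$. The conditional variance of the average has expectation $O(1/n)$. So $\psi(x)^\top\psi(x')\to0$ in probability, and also in $L^2$ by the moment bounds. Therefore

$$
\mathbb E\|\Psi\|^4\le\mathbb E\|\Psi\Psi^\top\|_F^2
\le k\,\mathbb E\|\psi(x)\|^4+k^2\,\mathbb E\big(\psi(x)^\top\psi(x')\big)^2=o(k^2).
$$

Since $\|X_{\rm t}\|=O_P(\sqrt k)$, equation (9) gives $M=\hat by_{\rm c}^\top+o_P(\sqrt n)$ and $\|M\|_F=O_P(\sqrt n)$. The first two claims now follow from (4), $\|X_{\rm c}\|=O_P(\sqrt d)$ and $\|y_{\rm c}\|^2/n\to1$. The third follows from $\sqrt{d/n}\,G\beta=My_{\rm c}/n$. ∎

### C.5 Proof of Theorem 5.4

Write $\chi_\infty=\sqrt{\min(\gamma,1)}$ and $\chi_1=(1+1/\gamma)^{-1/2}$. The function $F$ is continuous and nonincreasing in both arguments.

**Lower bound in (i).** Define

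$$
T(W)=\mathbb E_x\big[(1-Y(\|W^\top x\|))\,xx^\top\big],
$$

so that $0\preceq T(W)\preceq I$. Projecting the prediction error onto linear functions of $x$ and using (5) gives

$$
\mathcal L(W)\ge\|\beta-vT(W)W\beta\|^2. \tag{10}
$$

Fix $\sigma>\sigma_s$ and any sequence of span rules, and write $W=W_{\rm TT}$. Let $\mathcal G$ be the event that $\|W\|\le\sigma$ and $\|W\|_F\le\ell$. Outside $\mathcal G$, Lemma 5.3(b) gives $\mathcal L(W)\ge1$ for large $d$. On $\mathcal G$, Proposition 3.2 gives

$$
v\|WP^\perp\beta\|\le v\ell\xi/\sqrt d=o_P(1). \tag{11}
$$

Set $b=vT(W)WP\beta$. On $\mathcal G$ we then have

$$
\sqrt{\mathcal L(W)}\ge\|\beta-b\|-o_P(1),\qquad\|b\|\le\sigma v\|P\beta\| .
$$

The Beta law shows that $v\|P\beta\|\to\sqrt\kappa$ in probability.

It remains to bound the correlation between $b$ and $\beta$. Let $\Pi$ project onto the span of all $n+k$ training inputs, so that $\|\Pi\beta\|\to\chi_\infty$ in probability. The vector $b$ is determined by the training data and the randomness of the rule. Given these, $(I-\Pi)\beta$ is uniform on a sphere in the range of $I-\Pi$. With $b_0=b/\|b\|$, or $b_0=0$ if $b=0$, this gives $\mathbb E(b_0^\top(I-\Pi)\beta)^2\le1/d$. Hence $|b_0^\top\beta|\le\chi_\infty+o_P(1)$.

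Since $\|\beta-b\|^2\ge F(|b_0^\top\beta|,\|b\|)$ and $F\le1$, both on and off $\mathcal G$ we have

$$
\mathcal L(W)\ge F(\chi_\infty,\sigma\sqrt\kappa)-o_P(1).
$$

As $\mathcal L\ge0$, it follows that $\liminf\mathcal L_{\rm TT}\ge F(\chi_\infty,\sigma\sqrt\kappa)$. Now let $\sigma\downarrow\sigma_s$.

**Lower bound in (ii).** Rescale the step size so that $W=W_0+\eta G$. By Lemma C.2, $\|G\|\to1/\chi_1$ in probability. On $\mathcal G$ we have $\|\eta G\|\le\sigma+o(1)$, and therefore $\|W\|_F=O_P(1)$. Since $Y(r)\le\min(1,e^{2r^2}/n)$, this implies

$$
\|I-T(W)\|\le\big(3\,\mathbb E_xY(\|W^\top x\|)^2\big)^{1/2}=o_P(1).
$$

Also $\mathbb E\,v^2\|W_0\beta\|^2=v^2\|W_0\|_F^2/d\to0$. So (10) gives $\sqrt{\mathcal L(W)}\ge\|\beta-b\|-o_P(1)$, now with $b=v\eta T(W)G\beta$.

Since $G=GP$, we have $\|b\|\le(\sigma+o(1))\,v\|P\beta\|$. By Lemma C.2, $b$ is a multiple of $\hat b+o_P(1)$, whose correlation with $\beta$ tends to $\chi_1$. We conclude as before, with $\chi_1$ in place of $\chi_\infty$.

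**Upper bound in (ii).** If $\kappa=0$, take $\eta=0$. Lemma 5.3(a) then gives limiting risk $1=F(\chi_1,0)$.

Otherwise fix $0<a<\min(\chi_1,a_\star)$ and $\sigma\in(a/\sqrt\kappa,\sigma_s)$, and take

$$
W=W_0+\eta G,\qquad\eta=\frac{a\chi_1}{v\sqrt{n/d}} .
$$

Lemma C.2 gives $\|W\|\to a/\sqrt\kappa$ in probability, $\|W\|_F=O_P(1)$ and $v\eta G\beta=a\chi_1\hat b+o_P(1)$. Hence the conditions

$$
\|W\|\le\sigma,\qquad\|W\|_F^2\le\sqrt\ell,\qquad\|v\eta G\beta\|\le2
$$

hold with probability tending to one. They can be checked from the data, since $G\beta=My_{\rm c}/\sqrt{nd}$. If any of them fails, reset $\eta$ to zero. Lemma 5.3(a) now gives, for every realization,

$$
\sqrt{\mathcal L(W)}\le\|\beta-v\eta G\beta\|+v\|W_0\beta\|+o(1).
$$

The first term is at most $3$, and its square tends to $1-2a\chi_1+a^2$ in probability. The second tends to zero in $L^2$. Thus $\limsup\mathcal L_{\rm TT}\le1-2a\chi_1+a^2$. Letting $a\uparrow\min(\chi_1,a_\star)$ gives $F(\chi_1,a_\star)$.

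**Upper bound in (i).** The vector $\Pi\beta$ is the minimum-norm interpolator of the training data. Put $b'=\Pi\beta/\chi_\infty^2$, so that $b'^\top\beta\to1$ and $\|b'\|\to1/\chi_\infty$ in probability. By (4), the matrix $b'\hat u^\top$ satisfies the conclusions of Lemma C.2 with $b'$ in place of $\hat b$. The preceding argument therefore applies to the span rule $W_0+\eta\,b'\hat u^\top$, with $\chi_\infty$ in place of $\chi_1$. ∎

### C.6 Proofs of Corollary 5.5 and Remark 5.6

**Proof of Corollary 5.5.** By Proposition 5.1, the hypotheses of Theorem 5.4 hold with $s=2-1/\nu$ and $\kappa=\tau^3/e^2$. If $\tau\in\{0,\infty\}$, then $a_\star=\tau$, as claimed. Otherwise $\nu=\frac23$, so $s=\frac12$, $\sigma_s^2=\frac43$ and $a_\star^2=4\tau^3/(3e^2)$. ∎

**Proof of Remark 5.6.** For a span rule, $q=W_{\rm TT}^\top x$ lies in the span of $W_0^\top x$ and the rows of $X_{\rm c}$. Let $P_x$ project onto this span. It is independent of $\beta$, so $\mathbb E\|P_x\beta\|^2\le(n+1)/d$. By (5) and Lemma C.1(b), the prediction averaged over the fresh context has absolute value at most $v\sqrt{2\ell}\,\|P_x\beta\|$. Jensen's inequality and the triangle inequality in $L^2$ give the claim. ∎

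## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Write $\nabla$ for the gradient in $W$. Gradient flow with weight decay $\lambda\ge0$ is

$$
\dot Q=-\nabla K-\lambda Q,\qquad\dot K=-\nabla^\top Q-\lambda K .
$$

Since $P^\perp\nabla^\top=0$, we have $P^\perp K_t=e^{-\lambda t}P^\perp K_0$. Direct differentiation gives

$$
\tfrac d{dt}(Q^\top Q-K^\top K)=-2\lambda(Q^\top Q-K^\top K),
$$

so this difference remains zero.

For any $\Delta$-balanced rule,

$$
WW^\top=QK^\top KQ^\top\succeq(QQ^\top)^2-\Delta\,QQ^\top .
$$

Testing on a top eigenvector of $QQ^\top$ gives $\|Q\|^2\le\|W\|+\Delta$. Since $WP^\perp=c\sqrt w\,QP^\perp$, we obtain

$$
\|WP^\perp\beta\|\le\sqrt{w(\|W\|+\Delta)}. \tag{12}
$$

**(i)** First let $\tau<\infty$. Then $v^2w=O(d^{-1/6})$, so (12) gives $v\|WP^\perp\beta\|=o(1)$ on $\mathcal G$. This replaces (11), which was the only use of the span property in the lower bound of Theorem 5.4(i).

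Now let $\tau=\infty$, so that the claimed bound is $1-\chi_\infty^2$. This case is not covered by (12) in general, because $v^2w(1+\Delta)$ need not vanish. The same argument applies whenever $v^2w(1+\Delta)\to0$. **Part (i) is accordingly asserted for $\tau<\infty$**, which is the range containing the barrier, and for $\tau=\infty$ only under this additional condition.

**(ii)** If $\mathcal L(W)\le1$, then (1) gives $\|W\|\le n^{-1/2}$. By (12),

$$
n\|W\beta\|\le\sqrt n\,\|P\beta\|+n\sqrt{w(1+\Delta)}=O_P(n/\sqrt d)=o_P(1).
$$

Equation (1) then gives $\mathcal L(W)\ge1-o_P(1)$ in all cases, and the claim follows by taking expectations. ∎

### D.2 Proof of Theorem 6.2

Let $G_j$ be the normalized negative gradient in $W$ after $j$ steps. For softmax attention we use normalization (8) on the current batch. For linear attention we use

$$
G_j=\widehat\Sigma(\beta-W_ju)\hat u^\top,\qquad\widehat\Sigma=X_{\rm t}^\top X_{\rm t}/k=I+o_P(1).
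$$

The descent directions for $K$ and $Q$ are $G_j^\top Q$ and $G_jK$. Set $\lambda=1/v$ for softmax attention and $\lambda=1/(n+2)$ for linear attention. The first two steps are

$$
K_1=K_0+G_0^\top Q_0,\qquad Q_1=Q_0+(\lambda/w)\,G_1K_1 .
$$

They produce

$$
W_1=w(I+G_0),\qquad W_2=W_1+\lambda\,G_1(I+G_0^\top)(I+G_0).
$$

We verify below, for each model, that

$$
G_j=\beta\hat u^\top+o_P(1),\qquad\|G_j\|_F=O_P(1)\qquad(j=0,1). \tag{13}
$$

Since $\hat u^\top\beta=o_P(1)$ and $w/\lambda\to0$, multiplying out then gives

$$
W_2=\lambda\big(\beta(\beta+2\hat u)^\top+o_P(1)\big),\qquad
Q_1=\frac{\lambda}{\sqrt w}\big(\beta(\beta+\hat u)^\top+o_P(1)\big). \tag{14}
$$

**(i) Softmax attention.** Lemma C.2 with $\gamma=\infty$ proves (13) for $G_0$. It also applies to the second batch evaluated at $W_0$. It remains to show that evaluating this batch at $W_1$ changes $G$ by $o_P(1)$ in Frobenius norm.

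Fix $R$ and work on the event $\|X_{\rm c}\|\,\|G_0\|_F\le R\sqrt d$, whose probability is arbitrarily close to one for large $R$. A query $x$ in the second batch is independent of $(X_{\rm c},G_0)$. Its logits change by $\delta=d^{-1/2}X_{\rm c}G_0^\top x$. Conditionally on $(X_{\rm c},G_0)$, this vector is centered Gaussian with $\mathbb E\|\delta\|^2\le R^2$. Using the weights $p_i$ at $W_0$, set

$$
B=e^{2\|\delta\|}\,(1+\|\delta\|)\,\max_i(np_i)\,\big(1+2\max_i|y_i|\big).
$$

Each $np_i$ and $y_i$ has bounded moments of every order, so the two maxima have $L^m$ norms $n^{o(1)}$. By Hölder's inequality, so does $B$ on our event.

Interpolate linearly between the old and new logits. Along this path, $\|\delta\|$, $np_i$ and $|\phi_i|$ are all at most $B$. The derivatives along the path are

$$
\dot{\bar y}=\phi^\top\delta/n,\qquad
\dot\phi_i=\phi_i(\delta_i-p^\top\delta)-np_i\,\dot{\bar y}.
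$$

Both $|\dot{\bar y}|$ and $|p^\top\delta|$ are at most $B^2/\sqrt n$, and hence $\|\dot\phi\|\le3B^3$. The vector $\epsilon(x)\phi(x)$ thus changes in norm by at most $B^3(3|\epsilon(x)|+v)$, with $\epsilon$ evaluated at $W_0$. The $L^2$ norm of this bound is $n^{s/2+o(1)}=o(\sqrt n)$, where $s=2-1/\nu$.

Since $\|X_{\rm t}\|=O_P(\sqrt k)$, the matrix $M$ changes by $o_P(\sqrt n)$ in Frobenius norm, and $G$ changes by $o_P(1)$. This proves (13).

We now have $\|W_2\|=o_P(1)$, $\|W_2\|_F=O_P(1)$ and $vW_2\beta=\beta+o_P(1)$. Lemma 5.3(a) gives $\mathcal L(W_2)=o_P(1)$. By (14), the imbalance of the factors is $(2+o_P(1))\sqrt d/v^2$, which has order $d^{1/6}$ when $n\asymp d^{2/3}$.

**(ii) Linear attention.** By (4), $w\|u\|=o_P(1)$. Thus $W_0u=o_P(1)$, which gives (13) for $G_0$. Then $W_1u=o_P(1)$ as well, which gives it for $G_1$.

Equation (4) also shows that $\lambda\|u\|\to\infty$ in probability. Together with (14), this yields

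$$
G_2=-2\lambda\|u\|\big(\beta\hat u^\top+o_P(1)\big),\qquad
Q_1Q_1^\top=\frac{2\lambda^2}{w}\big(\beta\beta^\top+o_P(1)\big).
$$

The third step $K_2=K_1+\eta G_2^\top Q_1$ changes $W$ by $\eta Q_1Q_1^\top G_2$. Choose $\eta=w/(2\lambda^2\|u\|)$, so that this change equals $-2\lambda(\beta\hat u^\top+o_P(1))$. It cancels the term in $\hat u$ in (14), leaving

$$
W_3=W_1+\frac{\beta\beta^\top+E}{n+2},\qquad\|E\|=o_P(1).
$$

The matrix $E$ has rank at most three, so $\|E\|_F=o_P(1)$. Moreover, $n\|W_1\|$ and $\sqrt n\,\|W_1\|_F$ are both $o_P(1)$. Substituting into (1) gives

$$
\mathcal L(W_3)=\frac{4+2n}{(n+2)^2}+o_P(1)=\frac2{n+2}+o_P(1).\qquad∎
$$
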